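# Optimal acceleration for strongly monotone sectorial equations, with an application to split generalized mixed equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be an $L$-Lipschitz and $\mu$-strongly monotone mapping of a real Hilbert space, and let $\kappa=L/\mu$. Solving $Gx=0$ costs about $\sqrt\kappa$ evaluations of $G$ per digit when $G$ is a gradient, and about $\kappa$ in general. We determine the cost between these cases. Call $G$ $\omega$-sectorial if its circulation around every ellipse is at most $\tan\omega$ times its flux. For smooth $G$ this means that all Jacobians have numerical range in the sector $|\arg z|\le\omega$. For $0<\omega<\pi/2$ we give an algorithm that converges from every starting point at the rate $\exp(-cn\kappa^{-\sigma})$, where $\sigma=\pi/(2\pi-2\omega)$ and $c$ depends only on $\omega$. In infinite dimensions no deterministic method has a smaller exponent $\sigma$. More generally, if the numerical ranges are confined to a compact convex subset of the open right half-plane, the nonlinear problem costs at most a constant times the $(1+\varepsilon)$-th power of the cost of the linear one. The method applies, without knowledge of the operator norm, to the residual equation of a split generalized mixed equilibrium problem with Lipschitz sectorial data.

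**Keywords:** split mixed equilibrium, sectorial mapping, numerical range, accelerated algorithm, oracle complexity

**MSC:** 47J25, 47H05, 65K15, 90C33, 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a monotone bifunction $\Theta$, a monotone mapping $h$ and a proper lower semicontinuous convex function $\phi$ on $C$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$\Theta(x,y)+\langle hx,y-x\rangle+\phi(y)-\phi(x)\ge0,\qquad\forall y\in C. \tag{1}$$
Its resolvent $T$, with parameter $r>0$, sends $w$ to the solution of (1) with $hx$ replaced by $hx+(x-w)/r$. Under the usual hypotheses $T$ is firmly nonexpansive, and its fixed points are the solutions of (1).

The split problem [1] consists of two such problems in spaces $H_1,H_2$, with resolvents $T_1,T_2$, and a bounded linear operator $A:H_1\to H_2$. Its solution set is $\Omega=\{p:T_1p=p,\ T_2Ap=Ap\}$. Put
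$$G=(I-T_1)+A^*(I-T_2)A. \tag{2}$$
For $p\in\Omega$, firm nonexpansiveness gives
$$\|x-T_1x\|^2+\|Ax-T_2Ax\|^2\le\langle Gx,x-p\rangle. \tag{3}$$
Thus a solvable split problem is equivalent to the monotone equation $Gx=0$.

A common attempt to solve such equations faster is to keep part of the previous direction:
$$m_{n+1}=Gx_n+\beta_nm_n,\qquad x_{n+1}=x_n-\lambda m_{n+1}. \tag{4}$$
This goes back to Polyak [2], and Dong and Yuan [3] used it in the Mann iteration. In 2018, Jolaoso, Oyewole, Okeke and Mewomo [1] applied it to the second term of (2). Their viscosity scheme also treats a nonspreading mapping and does not use $\|A\|$. They proved strong convergence for summable $\beta_n$ and reported a numerical speed-up. This raises the question of which equilibrium problems can be accelerated by such directions, and by how much.

Two cases are understood. Let $G$ be $L$-Lipschitz and $\mu$-strongly monotone, and let $\kappa=L/\mu$. If $G$ is a gradient, the optimal number of evaluations per digit has order $\sqrt\kappa$ [4, 5]. In general it has order $\kappa$. Without strong monotonicity, the optimal residual for resolvent methods has order $1/n$ [6, 7]. The following quantity measures how far a mapping is from being a gradient.

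**Definition 1.1.** Let $G:H\to H$ be Lipschitz. For $v,w\in H$, not both zero, put $e(t)=v\cos t+w\sin t$. Let $\mathcal W(G)$ be the closed convex hull of all the numbers
$$\frac1{\pi(\|v\|^2+\|w\|^2)}\int_0^{2\pi}\Big(\langle G(x+e(t)),e(t)\rangle+i\langle G(x+e(t)),e'(t)\rangle\Big)\,dt,\qquad x\in H. \tag{5}$$
We call $G$ *$\omega$-sectorial* if $\mathcal W(G)\subset\Sigma_\omega:=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\omega\}$.

The real part of (5) is a flux and the imaginary part is a circulation. For linear $G$, (5) is the Rayleigh quotient at the complex vector $v-iw$. For $C^1$ mappings, Green's formula shows that $\mathcal W(G)$ is the closed convex hull of the numerical ranges of the Jacobians.

**Example 1.2.** A Lipschitz gradient of a convex function is $0$-sectorial. An $L$-Lipschitz, $\mu$-strongly monotone mapping $F$ is $\arccos(\mu/L)$-sectorial. The mapping $A^*FA$ keeps this angle for every $A$, although it may be badly conditioned or not strongly monotone at all. Constraints and resolvents preserve the angle too (Section 2), so it passes from the data of the split problem to (2).

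For *linear* equations with numerical range in a compact convex set $K\not\ni0$, the best rate is $e^{-ng_K(0)}$, where $g_K$ is the Green function of the complement of $K$ with pole at infinity. See Eiermann [8] and Beckermann [9]. Azizian et al. [10] used such spectral shapes to accelerate smooth games, with local guarantees in the nonlinear case. Chen, Lan and Ouyang [11] obtained global acceleration when a gradient part of the operator can be evaluated separately.

We prove a global result for nonlinear mappings, using only values of $G$. Put
$$\sigma=\sigma(\omega)=\frac{\pi}{2(\pi-\omega)}.$$
This exponent increases from $1/2$ to $1$ as $\omega$ goes from $0$ to $\pi/2$.

1. For Lipschitz, strongly monotone, $\omega$-sectorial mappings with $0<\omega<\pi/2$, the optimal dimension-free cost per digit of a deterministic method has order $\kappa^{\sigma}$, asymptotically in the accuracy (Theorems 3.6 and 3.7).
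2. If $\mathcal W(G)\subset K$, with $K$ a compact convex subset of the open right half-plane, then $O_\varepsilon((1+1/g_K(0))^{1+\varepsilon})$ evaluations halve the error (Theorem 3.8).
3. For a solvable split problem with Lipschitz $\omega$-sectorial data, $n$ evaluations reduce $\|Gx\|$ to order $n^{-2+2\omega/\pi}$, up to logarithms and without knowledge of $\|A\|$ (Corollary 3.10).

The proof uses the multiplier method of Zames and Falb [12] and the continuation argument of Megretski and Rantzer [13]. Lessard, Recht and Packard [14] brought these tools into optimization. The Zames–Falb multipliers are valid for gradients, but not for general monotone mappings [15]. Related earlier ideas are the multipliers of Nevanlinna and Odeh [16] for multistep methods and the Hilbert transform definition of nonlinear phase in [17]. The new ingredient here is Lemma 3.3. It spans the iterates by a surface, and so obtains a multiplier that loses no angle at low frequencies.

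## 2 Preliminaries

Unless stated otherwise, $0<\omega<\pi/2$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\omega$. Inner products on the complexification of $H$ are linear in the first variable. A mapping is *$\theta$-inverse strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\theta\|Gx-Gy\|^2$ for all $x,y$.

Let $E$ be a finite-dimensional subspace, with orthogonal projection $P_E$. A *smoothing* of $G$ is the convolution of $P_EG|_E$ with a smooth, compactly supported probability density on $E$. Smoothings keep the Lipschitz bound and approximate $P_EG|_E$ uniformly. Their numbers (5) are averages of those of $G$. By shrinking the ellipse, we see that their Jacobians have numerical range in $\mathcal W(G)$.

**Lemma 2.1.** *Let $G$ be Lipschitz.*

*(i) $G$ is $\mu$-strongly monotone if and only if $\operatorname{Re}z\ge\mu$ on $\mathcal W(G)$. Its best Lipschitz constant lies between $\max_{\mathcal W(G)}|z|$ and twice that number.*

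*(ii) If $G$ is $L$-Lipschitz and $\omega$-sectorial, then it is $1/L'$-inverse strongly monotone, where $L'=(1+\tan\omega)^2L$.*

*(iii) The $\omega$-sectorial mappings are closed under sums, positive multiples, translations and $G\mapsto A^*GA$.*

*Proof.* Part (iii) follows from (5). For (i) and (ii), apply the corresponding matrix statement to the Jacobians of the smoothings, integrate, and pass to the limit.

The matrix form of (i) is standard. For (ii), let $B$ be an $\omega$-sectorial matrix with $\|B\|\le L$, and put $s(v)=\langle Bv,v\rangle$. Replacing $(v,w)$ by $(tv,w/t)$ and optimizing in $t$ gives
$$|\langle Bv,w\rangle-\langle Bw,v\rangle|\le2\tan\omega\sqrt{s(v)s(w)}.$$
With the Cauchy–Schwarz inequality for the symmetric part, this yields $|\langle Bv,w\rangle|\le(1+\tan\omega)\sqrt{s(v)s(w)}$. Hence $\|Bv\|^2\le L's(v)$. ∎

**Lemma 2.2.** *Let $F$ be Lipschitz and $\omega$-sectorial, let $\phi$ be proper, lower semicontinuous and convex on $H$, and let $T=(I+F+\partial\phi)^{-1}$. Then $I-T$ is $\omega$-sectorial.*

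*Proof.* Let $L$ be a Lipschitz constant of $F$. We use repeatedly that resolvents are nonexpansive.

First let $\phi=0$ and $\dim H<\infty$. If $F$ is smooth, each Jacobian of $I-T$ has the form $B(I+B)^{-1}$ with $B$ $\omega$-sectorial. For a complex vector $z=(I+B)y$,
$$\langle B(I+B)^{-1}z,z\rangle=\langle By,y\rangle+\|By\|^2\in\Sigma_\omega.$$
Uniform approximation of $F$ gives uniform approximation of $T$, so smoothness is not needed.

Next let $H$ be arbitrary, still with $\phi=0$, and let $T_E$ be the resolvent of $P_EF|_E$. For $x\in E$ and $y=Tx$,
$$\|T_Ex-P_Ey\|\le\|P_E(Fy-FP_Ey)\|\le L\|y-P_Ey\|.$$
The image of an ellipse under $T$ is compact. Thus $T$ is a uniform limit of mappings $T_E$ on that ellipse, and the claim follows.

Finally, let $\phi_\delta$ be the Moreau envelope of $\phi$. The mapping $F+\nabla\phi_\delta$ is Lipschitz and $\omega$-sectorial; let $T_\delta$ be its resolvent. Put $y=Tx$ and $w=x-y-Fy\in\partial\phi(y)$. Then $\nabla\phi_\delta(y+\delta w)=w$, so
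$$\|T_\delta x-y-\delta w\|\le(1+L)\delta\|w\|.$$
Hence $T_\delta\to T$ pointwise, and we may pass to the limit in (5). ∎

For a sequence on $\mathbb Z$ write $\mathcal Ff(\xi)=\sum_nf_ne^{-in\xi}$. For $0<\gamma\le1$, let $\ell^2_\gamma$ be the space of sequences in $H$ with $\sum e^{2\gamma n}\|x_n\|^2<\infty$. For these we write
$$\hat x(\xi)=\sum_nx_nz^n,\qquad z=e^{\gamma-i\xi}.$$
Integrals in $\xi$ are taken over $[-\pi,\pi]$. We also put $\Delta(\xi)=1-e^{-\gamma}\cos\xi$.

**Lemma 2.3.** *Let $G$ be $1$-inverse strongly monotone and $\mu$-strongly monotone, with $G0=0$. If $x\in\ell^2_\gamma$ and $u_n=Gx_n$, then*
$$\int\big(\operatorname{Re}\langle\hat x,\hat u\rangle-\mu\|\hat x\|^2\big)d\xi\ge0,\qquad\int\Delta\,\big(\operatorname{Re}\langle\hat x,\hat u\rangle-\|\hat u\|^2\big)d\xi\ge0.$$

*Proof.* The first inequality follows from Parseval's identity and strong monotonicity. Put $y_n=x_n-u_n$. The second integral equals
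$$\pi\sum_ne^{2\gamma n}\Big(\langle u_{n+1}-u_n,y_{n+1}-y_n\rangle+(1-e^{-2\gamma})\langle u_n,y_n\rangle\Big),$$
and each term is nonnegative. ∎

## 3 Main results

Put $\nu=1-2\omega/\pi$, so that $\sigma=1/(1+\nu)$. Define the fractional integration weights $b_j$ by $\sum_{j\ge0}b_jz^j=(1-z)^{-\nu}$.

**Algorithm 3.1.** Let $G$ be $L$-Lipschitz, $\mu$-strongly monotone and $\omega$-sectorial. Let $M,\alpha,\eta$ be the constants of Lemma 3.4, which depend only on $\omega$. Set
$$L'=(1+\tan\omega)^2L,\qquad\gamma=\eta(\mu/L')^\sigma,\qquad\rho=e^{-(M+1)\gamma}.$$
Starting from any $x_0\in H$, compute for $n\ge0$
$$\begin{cases}u_n=Gx_n,\\[2pt] m_{n+1}=\sum_{j=0}^nb_j\rho^ju_{n-j},\\[2pt] x_{n+1}=x_n-\dfrac1{L'}\Big(\alpha u_n+\dfrac{\alpha^2}8m_{n+1}\Big).\end{cases} \tag{6}$$

**Remark 3.2.** The $b_j$ are the moments of a variable $t$ with the Beta$(\nu,1-\nu)$ distribution. Hence $m_{n+1}$ is the average of the directions in (4) over the constant memory parameter $\beta=\rho t$. Example 4.2 shows that (4) with a single constant $\beta$ does not suffice. The algorithm stores past values, and our bounds count only evaluations of $G$.

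We begin with the key inequality.

**Lemma 3.3.** *For each $\gamma\in(0,1]$ there is $W\in L^\infty(-\pi,\pi)$ with $W(-\xi)=\overline{W(\xi)}$ and*
$$W(\xi)=|\xi|\sin\omega+i\xi\cos\omega+O(\gamma+\xi^2), \tag{7}$$
*which has the following property. If $G$ is Lipschitz and $\omega$-sectorial, $G0=0$, $x\in\ell^2_\gamma$ and $u_n=Gx_n$, then*
$$\operatorname{Re}\int W\langle\hat x,\hat u\rangle\,d\xi\ge0. \tag{8}$$

*Proof.* **Step 1: a form on the half-plane.** Let $\mathcal H$ be the real first-order $L^2$ Sobolev space on $\{(t,s):s>0\}$. Put $D=\partial_t-\gamma$ and
$$a(U,X)=\iint\Big(\sin\omega\,(DU\,DX+U_sX_s)+\cos\omega\,(DU\,X_s-U_s\,DX)\Big)dt\,ds.$$
We use the norms
$$|X|_*^2=\iint\big((DX)^2+X_s^2\big)=\iint\big(X_t^2+X_s^2+\gamma^2X^2\big),\qquad|X|_\#=|X|_*+\|X(\cdot,0)\|_{L^2}.$$
Then $a(X,X)=\sin\omega\,|X|_*^2$ and $|a(U,X)|\le|U|_*|X|_*$.

Say that $X$ *carries* a real sequence $f\in\ell^2(\mathbb Z)$ if
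$$X(t,0)=e^{\gamma(t-n)}f_n\qquad\text{for }|t-n|\le\tfrac14,\ n\in\mathbb Z.$$
Let $\mathcal H_0$ be the closed subspace of functions carrying the zero sequence. The Poincaré and trace inequalities on the squares $(n-\frac12,n+\frac12)\times(0,1)$ give, uniformly in $\gamma$,
$$|Z|_\#\lesssim|Z|_*,\qquad Z\in\mathcal H_0. \tag{9}$$

**Step 2: explicit solutions.** Define
$$q_\pm=\sqrt{\xi^2+\gamma^2/\sin^2\omega}\pm\gamma\cot\omega>0,\qquad W_\pm=\sqrt{\xi^2\sin^2\omega+\gamma^2}\pm i\xi\cos\omega.$$
For real $f\in\ell^2$ put
$$X_f^\pm(t,s)=\frac1{2\pi}\int\mathcal Ff\,e^{i\xi t-q_\pm s}d\xi,\qquad[f]^2=\frac1{2\pi}\int(\xi^2+\gamma^2)|\mathcal Ff|^2d\xi.$$
The functions $X_f^\pm$ belong to $\mathcal H$. For $X=X_f^+$, integration by parts gives
$$a(U,X)=-\iint U\big(\sin\omega\,(X_{tt}+X_{ss}-\gamma^2X)+2\gamma\cos\omega\,X_s\big)+\int_{s=0}U\,(\cos\omega\,DX-\sin\omega\,X_s)\,dt.$$
The first integral vanishes by the choice of $q_+$. The boundary operator has the symbol $(i\xi-\gamma)\cos\omega+q_+\sin\omega=W_+$. Transposing $a$ changes the sign of $\cos\omega$, so the same calculation applies to $a(X_f^-,U)$, with symbol $W_-$. Since $|W_\pm|^2=\xi^2+\gamma^2$, we obtain
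$$|a(U,X_f^+)|,\ |a(X_f^-,U)|\le[f]\,|U|_\#,\qquad a(X_g^-,X_f^+)=\frac1{2\pi}\int W_+\,\mathcal Ff\,\overline{\mathcal Fg}\,d\xi. \tag{10}$$

**Step 3: correction of the boundary values.** The functions $X_f^\pm$ have the same trace $F$, with $F(n)=f_n$. Also $\|F'\|_{L^2}\le[f]$ and $\gamma\|f\|_{\ell^2}\le[f]$. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Put
$$Y_f(t,s)=\chi(s)\sum_n\chi(t-n)\big(e^{\gamma(t-n)}f_n-F(t)\big).$$
The $n$th bracket vanishes at $t=n$, and its derivative is $O(\gamma|f_n|+|F'(t)|)$ for $|t-n|\le\frac12$. Hence $|Y_f|_\#\lesssim[f]$. Both functions $X_f^\pm+Y_f$ carry $f$.

By the Lax–Milgram theorem there is a unique $\mathcal Ef$ that carries $f$ and satisfies $a(Z,\mathcal Ef)=0$ for all $Z\in\mathcal H_0$. Write $\mathcal Ef=X_f^++Y_f+Z$ with $Z\in\mathcal H_0$. By (9) and (10),
$$\sin\omega\,|Z|_*^2=-a(Z,X_f^+)-a(Z,Y_f)\lesssim[f]\,|Z|_*.$$
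Thus $R_f=\mathcal Ef-X_f^+$ satisfies $|R_f|_\#\lesssim[f]$.

Define $b(g,f)=a(U,\mathcal Ef)$, where $U$ carries $g$. The value does not depend on the choice of $U$. Taking $U=X_g^-+Y_g$ gives
$$b(g,f)-a(X_g^-,X_f^+)=a(Y_g,X_f^+)+a(X_g^-,R_f)+a(Y_g,R_f)=O([g][f]). \tag{11}$$
So $b$ is a bounded real bilinear form on $\ell^2$, and it is invariant under simultaneous shifts. Therefore
$$b(g,f)=\frac1{2\pi}\int W\,\mathcal Ff\,\overline{\mathcal Fg}\,d\xi$$
for some $W\in L^\infty$ with $W(-\xi)=\overline{W(\xi)}$. By (10) and (11), the Fourier multiplier $(W-W_+)/(\xi^2+\gamma^2)$ has norm $O(1)$ on $\ell^2$. Hence $|W-W_+|\lesssim\xi^2+\gamma^2$ almost everywhere, which proves (7).

**Step 4: positivity.** By continuity we may assume that $x$ has finite support. Restrict to the span of the $x_n$, smooth $G$, and subtract its value at $0$. It is thus enough to treat smooth $G$ on $\mathbb R^d$.

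Apply $\mathcal E$ to each coordinate of $(e^{\gamma n}x_n)$, and call the resulting vector function $X$. Put
$$U=e^{\gamma t}G(e^{-\gamma t}X),\qquad B=G'(e^{-\gamma t}X),\qquad v=DX,\qquad w=X_s.$$
Then $DU=Bv$ and $U_s=Bw$, and $\|U\|$ is bounded by a multiple of $\|X\|$. The coordinates of $U$ therefore lie in $\mathcal H$, and $U$ carries $(e^{\gamma n}u_n)$. Summing over coordinates gives
$$\frac1{2\pi}\int W\langle\hat x,\hat u\rangle d\xi=\iint\Big(\sin\omega\,\big(\langle Bv,v\rangle+\langle Bw,w\rangle\big)+\cos\omega\,\big(\langle Bv,w\rangle-\langle Bw,v\rangle\big)\Big).$$
The integrand is nonnegative because $B$ is $\omega$-sectorial. ∎

In the next two lemmas we normalize $L'=1$. Thus $0<\mu\le1$ and $\gamma=\eta\mu^\sigma$. With $z=e^{\gamma-i\xi}$ as before, put
$$p(z)=\sum_{j\ge0}p_jz^j=\alpha+\frac{\alpha^2}8(1-\rho z)^{-\nu},\qquad\Gamma=\frac{p(z)}{z^{-1}-1},\qquad V=W+\gamma+\Delta.$$

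**Lemma 3.4.** *There are $M\ge1$ and $\alpha,\eta\in(0,1)$, depending only on $\omega$, such that $(M+1)\eta\le\alpha/16$ and, for every $\mu\in(0,1]$ and almost every $\xi$,*
$$\Phi:=\operatorname{Re}(V\Gamma)+\gamma\mu|\Gamma|^2+\Delta\gtrsim1,\qquad|V|+\gamma\mu|\Gamma|\lesssim|1-z|. \tag{12}$$

*Proof.* We choose $M$, then $\alpha$, then $\eta$, always requiring $(M+1)\eta\le\alpha/16$. Until all three are fixed, implied constants do not depend on them.

By symmetry assume $\xi>0$. Put $\Lambda=M\gamma\le1$ and $k=(1-\rho z)^{-\nu}$. Since $\rho z=e^{-\Lambda-i\xi}$,
$$|1-z|\asymp|z^{-1}-1|\asymp\gamma+\xi,\qquad|k|\asymp(\Lambda+\xi)^{-\nu},\qquad\Delta\gtrsim\xi^2.$$
By (7), $V=e^{-i\omega}(z^{-1}-1)+O(\gamma+\xi^2)$. Hence, for a constant $c=c(\omega)$,
$$V\Gamma=(e^{-i\omega}+\epsilon)\Big(\alpha+\frac{\alpha^2}8k\Big),\qquad|\epsilon|\le c\,(\gamma/\xi+\xi).$$
Fix $M\ge\max\{1,\,4c/\nu,\,2c/\cos\omega\}$.

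*Case I: $\Lambda\le\xi\le\pi$.* Write $\arg(1-\rho z)=\pi/2-\delta$, with $0\le\delta\le\pi/2$. The number $1-\rho z$ has real part at least $\Lambda/2$ and modulus at most $2\xi$. Thus $\sin\delta\ge\Lambda/(4\xi)$. Since $\omega+\nu\pi/2=\pi/2$,
$$\operatorname{Re}(e^{-i\omega}k)=|k|\sin(\nu\delta)\ge|k|\,\frac{\nu M\gamma}{4\xi}\ge|k|\,\frac{c\gamma}\xi.$$
It follows that
$$\Phi\ge\frac\alpha2\cos\omega-c\alpha\xi-\frac{c\alpha^2}8\,\xi|k|+\Delta\ge\frac\alpha2\cos\omega-O(\alpha^2).$$
In the last step we used $\xi|k|\lesssim1$ and $\Delta\gtrsim\xi^2$. Fix $\alpha$ so small that $\Phi\ge\frac\alpha4\cos\omega$.

*Case II: $0<\xi\le\Lambda$.* Here $|V|\lesssim\Lambda$. Since $\operatorname{Re}k\ge0$, we also have $|\Gamma|\gtrsim\alpha^2\Lambda^{-1-\nu}$. Now $\Lambda^{1+\nu}=(M\eta)^{1+\nu}\mu$, so
$$\gamma\mu|\Gamma|\gtrsim\alpha^2M^{-2-\nu}\eta^{-1-\nu}\Lambda.$$
Fix $\eta$ so small that $\gamma\mu|\Gamma|\ge|V|+\Lambda$. Then $\Phi\ge\Lambda|\Gamma|\gtrsim\alpha^2$.

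With the constants fixed, $|\Gamma|\lesssim\gamma^{-1-\nu}\lesssim1/\mu$ and $|V|\lesssim\gamma+\xi$ for all $\xi$. This gives the second inequality. ∎

Write $\|y\|_N^2=\sum_{n=0}^Ne^{2\gamma n}\|y_n\|^2$. Since $p_j\ge0$, the convolution with symbol $zp(z)$, acting on sequences indexed by $n\ge0$, has norm at most
$$e^\gamma p(e^\gamma)\lesssim\gamma^{-\nu}\lesssim1/\mu \tag{13}$$
with respect to each $\|\cdot\|_N$.

**Lemma 3.5.** *Let $G$ be $\omega$-sectorial, $1$-inverse strongly monotone and $\mu$-strongly monotone, with $G0=0$. Let $(x_n)$ be any sequence that vanishes for $n<0$, and put*
$$d_n=x_n-x_{n-1}+\sum_{j\ge0}p_j\,Gx_{n-1-j}. \tag{14}$$
*Then $\|(Gx_n)\|_N\le c_0\|d\|_N$ for all $N$, where $c_0$ depends only on $\omega$.*

*Proof.* First suppose $x\in\ell^2_\gamma$, and put $u_n=Gx_n$. Lemmas 2.3 and 3.3 give
$$\int\Big(\operatorname{Re}\big(V\langle\hat x,\hat u\rangle\big)-\gamma\mu\|\hat x\|^2-\Delta\|\hat u\|^2\Big)d\xi\ge0.$$
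By (14), $\hat x=-\Gamma\hat u+\hat d/(1-z)$. Substitution yields
$$\int\Phi\,\|\hat u\|^2d\xi\le\int\frac{|V|+2\gamma\mu|\Gamma|}{|1-z|}\,\|\hat d\|\,\|\hat u\|\,d\xi.$$
By (12),
$$\|u\|_{\ell^2_\gamma}\le c_0\|d\|_{\ell^2_\gamma}. \tag{15}$$

We now remove the assumption $x\in\ell^2_\gamma$. Each $G_\tau=(1-\tau)I+\tau G$, $0\le\tau\le1$, satisfies the hypotheses of the lemma. Equation (14), with $G_\tau$ in place of $G$, determines $x$ recursively from $d$. Call $\tau$ *good* if $d\in\ell^2_\gamma$ always implies $x\in\ell^2_\gamma$.

If $\tau$ is good, the lemma holds for $G_\tau$. Indeed, setting $d_n=0$ for $n>N$ does not change $x_0,\dots,x_N$, and then (15) applies. In particular $\|x\|_N\le c_0\mu^{-1}\|d\|_N$.

To see that $0$ is good, it suffices to show that $1-\zeta+\zeta p(\zeta)$ has no zero with $|\zeta|\le e^\gamma$. Suppose that $\zeta$ is such a zero. Since $\operatorname{Re}p\ge\alpha$, we have $|1-\zeta|\ge\alpha|\zeta|$, and hence $|1-\zeta|\ge\alpha/2$. As $(M+1)\gamma\le\alpha/16$, it follows that $|1-\rho\zeta|\ge\alpha/4$. Thus $|p(\zeta)-\alpha|\le\alpha/2$, and
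$$|\zeta|^{-1}=|1-p(\zeta)|\le1-\alpha/2<e^{-\gamma},$$
a contradiction.

Now let $\tau$ be good, and let $x$ solve (14) for $G_{\tau'}$. We have $\|G_{\tau'}y-G_\tau y\|\le|\tau'-\tau|\,\|y\|$. Moving this difference into $d$ and using (13), we get
$$\|x\|_N\le c_0\mu^{-1}\|d\|_N+O(\mu^{-2})\,|\tau'-\tau|\,\|x\|_N.$$
So every $\tau'$ within a fixed distance of $\tau$ is good. After finitely many steps we reach $\tau=1$. ∎

**Theorem 3.6.** *For each $\omega\in(0,\pi/2)$ there are $c_1,c_2,c_3>0$ with the following property. Let $G:H\to H$ be $L$-Lipschitz, $\mu$-strongly monotone and $\omega$-sectorial. Let $x^*$ be its zero and $\kappa=L/\mu$. Then, from every starting point, Algorithm 3.1 satisfies*
$$\mu\|x_n-x^*\|\le\|Gx_n\|\le c_1L\exp\!\big(-c_2\,n\,\kappa^{-\sigma}\big)\,\|x_0-x^*\|,\qquad n\ge0. \tag{16}$$
*The same holds if the $u_n$ in (6) only satisfy $\|u_n-Gx_n\|\le c_3\kappa^{-1}\|Gx_n\|$.*

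*Proof.* Translate $x^*$ to $0$ and divide $G$ by $L'$. By Lemma 2.1, Lemma 3.5 applies with $\mu/L'$ in place of $\mu$. The iterates satisfy (14) with $d_0=x_0$ and
$$d_n=\sum_{j=0}^{n-1}p_j\,(Gx_{n-1-j}-u_{n-1-j}),\qquad n\ge1.$$
By (13), $\|d\|_N\le\|x_0\|+O(c_3)\|(Gx_n)\|_N$. For small $c_3$, Lemma 3.5 gives $\|(Gx_n)\|_N\le2c_0\|x_0\|$ for all $N$. Since $\gamma\asymp\kappa^{-\sigma}$, (16) follows. ∎

Next we show that $\sigma$ is optimal. A *deterministic method* receives a starting point $x_0$, evaluates $G$ at adaptively chosen points $y_0,\dots,y_{n-1}$, and returns a point $y_n$. Call $K\subset\{\operatorname{Re}z>0\}$ *admissible* if it is compact, convex, symmetric about the real axis and not a single point. The following argument adapts the classical lower bound for quadratics [4, 5].

**Theorem 3.7.** *Let $\dim H=\infty$. Fix a deterministic method, a starting point $x_0$ and a number $n$ of evaluations.*

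*(a) For admissible $K$, there is an affine $G$ with $\mathcal W(G)\subset K$ and with zero $x^*\ne x_0$ such that*
$$\|y_n-x^*\|\ge e^{-ng_K(0)}\|x_0-x^*\|.$$

*(b) For $0<\mu<L$, there is an affine, $L$-Lipschitz, $\mu$-strongly monotone, $\omega$-sectorial $G$ with zero $x^*\neq x_0$ such that*
$$\|y_n-x^*\|\ge\Big(\frac{\kappa^\sigma-1}{\kappa^\sigma+1}\Big)^n\|x_0-x^*\|.$$

*Proof.* In (a), put $\mu=\min_K\operatorname{Re}z$, which belongs to $K$, and $q=e^{-g_K(0)}$. Let $\Psi$ map the unit disc conformally onto the complement of $K$, with $\Psi(0)=\infty$ and $\Psi(q)=0$.

In (b), put
$$\Psi=\frac{\mu+L\tau}{1+\tau},\qquad\tau(\zeta)=-\Big(\frac{1-\zeta}{1+\zeta}\Big)^{1/\sigma},\qquad q=\frac{\kappa^\sigma-1}{\kappa^\sigma+1}. \tag{17}$$
Again $\Psi(q)=0$. On the unit circle $\arg\tau=\pm\omega$, so there $\Psi\in\mu+\Sigma_\omega$ and $|\Psi|\le L$.

In both cases $\Psi(\zeta)=\sum_{k\ge-1}\psi_k\zeta^k$ with real coefficients. Let $B$ be the Toeplitz matrix $(\psi_{j-i})_{i,j\ge0}$ on $\ell^2(\mathbb N_0)$, whose standard basis we denote by $(e_k)$. For complex $y$,
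$$\langle By,y\rangle=\frac1{2\pi}\int\Psi(e^{i\xi})|\mathcal Fy|^2d\xi,\qquad\|By\|^2\le\frac1{2\pi}\int|\Psi(e^{i\xi})|^2|\mathcal Fy|^2d\xi. \tag{18}$$
The operator $B$ maps $\operatorname{span}(e_0,\dots,e_{k-1})$ into $\operatorname{span}(e_0,\dots,e_k)$. For $y^*=(q^j)_{j\ge0}$ and $i\ge1$ we have $(By^*)_i=q^i\Psi(q)=0$. So $By^*$ is a multiple of $e_0$.

Assume $x_0=0$. For a linear isometry $U:\ell^2(\mathbb N_0)\to H$, put
$$Gx=UB(U^*x-y^*)+\mu(x-UU^*x).$$
By (18), $G$ belongs to the required class. Its zero is $Uy^*$.

Choose the orthonormal vectors $Ue_k$ successively, with $Ue_k$ orthogonal to $y_0,\dots,y_{\min(k,n)}$. This is consistent, because $Gy_k$ then depends only on $Ue_0,\dots,Ue_k$. Finally,
$$\|y_n-Uy^*\|^2\ge\sum_{j\ge n}q^{2j}=q^{2n}\|Uy^*\|^2.\qquad∎$$

By part (a), halving the error takes at least $\log2/g_K(0)$ evaluations, even for affine mappings. Nonlinear mappings cost little more.

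**Theorem 3.8.** *For every $\varepsilon>0$ there is $c_\varepsilon$ with the following property. For each admissible $K$ there is a deterministic method which, for every Lipschitz $G$ with $\mathcal W(G)\subset K$ and every starting point, halves the distance to the zero of $G$ within*
$$c_\varepsilon\big(1+1/g_K(0)\big)^{1+\varepsilon}$$
*evaluations.*

*Proof.* Fix an integer $J\ge\max\{2,4/\varepsilon\}$. In this proof constants depend only on $J$. Put $\mu=\min_K\operatorname{Re}z$ and $R=\max_K|z-\mu|$.

If $R\le2^J\mu$, then $G$ has bounded condition number by Lemma 2.1, and a bounded number of steps $x\mapsto x-\lambda Gx$, with suitable $\lambda$, suffices. Otherwise put $q=(R/\mu)^{1/J}>2$. For $0\le j\le J$, define
$$r_j=\mu q^j,\qquad\omega_j=\max\{|\arg(z-\mu)|:z\in K,\ |z-\mu|\ge r_j\},\qquad\sigma_j=\sigma(\omega_j).$$
The angles $\omega_j\in[0,\pi/2]$ are nonincreasing. Let $\bar\sigma=\sigma_1+\dots+\sigma_J$, so that $\bar\sigma\ge J/2$.

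*The Green function.* The sectors
$$S_j=\{\mu+re^{i\vartheta}:0\le r\le r_j,\ \omega_j\le|\vartheta|\le\pi\}$$
increase with $j$, and $0\in S_0$. By convexity, both bounding radii of $S_j$ lie in $K$. The subharmonic function $g_K$ vanishes there.

The opening of $S_j$ is $\pi/\sigma_j$. Mapping $S_j$ onto a half-disc shows that its arc has harmonic measure at most $2(r/r_j)^{\sigma_j}$ at distance $r$ from the vertex. Hence
$$\max_{S_{j-1}}g_K\le2q^{-\sigma_j}\max_{S_j}g_K.$$
Also $\max_{S_J}g_K\lesssim1$, since $K$ contains a segment of length $R$ starting at $\mu$. Therefore
$$g_K(0)\lesssim q^{-\bar\sigma}. \tag{19}$$

*The method.* Put $\delta=\pi/(2J)$ and $t_j=r_j/\sin\delta$. Let $\omega_j'$ be the least positive multiple of $\delta$ that is at least $\omega_j$. Then $\sigma(\omega_j')\le\sigma_j+1/J$. Treating the points with $|z-\mu|<r_j$ separately, we see that $K+t_j\subset\Sigma_{\omega_j'}$.

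Let $N_j$ be the cost of halving the distance to the zero of $F=G+t_jI-b$, uniformly in $b\in H$ and in the starting point. For $j=J$ the condition number is bounded, so $N_J\lesssim1$.

For $j<J$, put $s=t_{j+1}-t_j$ and $T=(I+F/s)^{-1}$. This is a contraction with constant $1-1/q$. Thus $Y=I-T$ is $1$-Lipschitz and $1/q$-strongly monotone, and it has the same zero as $F$. The point $Tx$ is the zero of $G+t_{j+1}I-b-sx$. Starting from $x$, we can therefore evaluate $Yx$ with relative error $c/q$, for any fixed $c>0$, at cost $O(N_{j+1}\log q)$.

If $\omega_j'<\pi/2$, then $Y$ is $\omega_j'$-sectorial by Lemma 2.2, and we apply the inexact form of Theorem 3.6. If $\omega_j'=\pi/2$, we iterate $T$ with relative error $1/(2q)$ in $Y$, which reduces the distance by the factor $1-1/(2q)$ at each step. In both cases
$$N_j\lesssim q^{\sigma_j+1/J}(\log q)^2N_{j+1}.$$

Finally, $(I+G/t_0)^{-1}$ is a contraction with constant $1/(1+\sin\delta)$. Iterating it inexactly halves the distance to the zero of $G$ at cost $O(N_0)$. Since $\sigma_0-\sigma_J\le1/2$,
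$$N_0\lesssim q^{\bar\sigma+3/2}(\log q)^{2J}\lesssim q^{\bar\sigma+2}\le(q^{\bar\sigma})^{1+\varepsilon}.$$
Now use (19). ∎

We close this section with two consequences of Theorem 3.6. The first removes the need to know $L$ and $\mu$.

**Corollary 3.9.** *Let $G$ be as in Theorem 3.6, with $\omega$ known but $L$ and $\mu$ unknown. For $0<\varepsilon<1$, a point with $\|Gx\|\le\varepsilon\|Gx_0\|$ can be found in*
$$O\big(\kappa^\sigma(\log(1/\varepsilon)+\log^2(2\kappa))\big)$$
*evaluations.*

*Proof.* For any $y\ne x_0$, compute $\ell=\|Gy-Gx_0\|/\|y-x_0\|\in[\mu,L]$. List the pairs $(j,i)$, with $j\ge1$ and $0\le i\le j$, in lexicographic order. A pair stands for the guesses $2^i\ell$ for $L$ and $2^{i-j}\ell$ for $\mu$.

A trial runs Algorithm 3.1 from the current point for $\lceil cj2^{\sigma j}\rceil$ steps. By (16), we can choose $c=c(\omega)$ so that valid guesses reduce $\|Gx\|$ by the factor $2^{-j}$. If this reduction occurs, accept the new point and keep the pair. Otherwise keep the old point and move to the next pair.

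The pair with $j=\lceil\log_2(2\kappa)\rceil$ and $i=\lceil\log_2(L/\ell)\rceil$ is valid, so it is never passed. Failed trials therefore cost $O(\kappa^\sigma\log^2(2\kappa))$ in total. Successful trials cost $O(\kappa^\sigma)$ per halving of the residual, and the last trial costs $O(\kappa^\sigma\log(2\kappa))$. ∎

The second consequence concerns the split problem. It places no extra condition on the convex sets, the convex functions or $A$.

**Corollary 3.10.** *For $i=1,2$, let $\Theta_i:H_i\times H_i\to\mathbb R$ vanish on the diagonal and be convex and differentiable in the second variable. Suppose that*
$$F_ix=\nabla_y\Theta_i(x,y)\big|_{y=x}+h_ix$$
*is Lipschitz and $\omega$-sectorial on $H_i$, and that $\Omega\ne\emptyset$. Define $G$ by (2), and put $L=1+\|A\|^2$ and $R=\operatorname{dist}(x_0,\Omega)$.*

*(a) If $G$ is $\mu$-strongly monotone, then Theorem 3.6 and Corollary 3.9 apply to it.*

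*(b) In any case, for $0<\varepsilon\le1$ one can find $x$ with $\|Gx\|\le\varepsilon R$ and $\|x-x_0\|\le2R$ using*
$$O\big((L/\varepsilon)^\sigma\log^2(2L/\varepsilon)\big)$$
*evaluations of $T_1,T_2,A$ and $A^*$. Neither $\|A\|$ nor $R$ needs to be known.*

*Proof.* Extend the convex function $\phi_i$ of the $i$th problem by $+\infty$ outside its constraint set. The optimality condition for convex minimization gives $T_i=(I+rF_i+r\partial\phi_i)^{-1}$. By Lemmas 2.1 and 2.2, $G$ is $\omega$-sectorial. It is also $L$-Lipschitz, and this proves (a).

For (b), put $\mu=\varepsilon/3$, $G_\mu x=Gx+\mu(x-x_0)$ and $\kappa=1+L/\mu$. By monotonicity, the zero $x_\mu$ of $G_\mu$ satisfies $\|x_\mu-x_0\|\le R$. Apply the procedure of Corollary 3.9 to $G_\mu$, and stop when
$$\|G_\mu x\|\le\tfrac\mu2\|x-x_0\|.$$
This test is met once $\|G_\mu x\|\le\|G_\mu x_0\|/(3\kappa)$. Indeed, then $\|G_\mu x\|\le\frac\mu3\|x_\mu-x_0\|$, and so $\|x-x_0\|\ge\frac23\|x_\mu-x_0\|$. This gives the stated cost.

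At termination $\|x-x_\mu\|\le\frac12\|x-x_0\|$. Hence $\|x-x_0\|\le2R$ and $\|Gx\|\le\frac32\mu\|x-x_0\|\le\varepsilon R$. ∎

**Remark 3.11.** The improvement over the rate $1/n$ in (b) concerns the combined residual $\|Gx\|$. For the two separate residuals, (3) gives only $O(\sqrt\varepsilon R)$, and we claim no improvement for them. The additional nonspreading mapping of [1] is not included either. Firmly nonexpansive mappings are nonspreading, so the lower bound of [7] rules out a rate better than $1/n$ for the fixed point residual of an arbitrary such mapping.

## 4 Examples

**Example 4.1.** Let $\Theta_1=\Theta_2=0$, $h_1=0$ and $h_2=I+\frac12N$, where $N:H_2\to H_2$ is any nonexpansive mapping. By Lemma 2.1, $\mathcal W(h_2)$ lies in the disc $|z-1|\le\frac12$, and hence in $\Sigma_{\pi/6}$. Thus $\sigma=3/5$. Whenever the split problem is solvable, Corollary 3.10 gives $\|Gx\|\le\varepsilon R$ after
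$$O\big((L/\varepsilon)^{3/5}\log^2(2L/\varepsilon)\big)$$
evaluations. The bound for Halpern's iteration [6] is $O(L/\varepsilon)$.

**Example 4.2.** We show that (4), with constant $\lambda>0$ and $\beta\in[0,1)$, cannot replace (6). Let $\kappa\cos\omega\ge1$, and let $G$ act on $\mathbb R\oplus\mathbb C$ by multiplication with $\mu$ and $Le^{i\omega}$. This mapping satisfies the hypotheses of Theorem 3.6. For an eigenvalue $g$, the characteristic equation of (4) is
$$\zeta^2-(1+\beta-\lambda g)\zeta+\beta=0.$$

For $g=Le^{i\omega}$, write the roots as $r_1e^{i\vartheta}$ and $r_2e^{-i\vartheta}$ with $r_1,r_2\ge0$. Stability requires $r_1,r_2\le1$, and then
$$\lambda L\sin\omega\le|r_1-r_2|\le1-r_1r_2=1-\beta.$$
For $g=\mu$, the roots therefore satisfy
$$\frac1{1-\zeta_1}+\frac1{1-\zeta_2}=\frac{1-\beta+\lambda\mu}{\lambda\mu}\ge\kappa\sin\omega.$$
So the spectral radius of the iteration is at least $1-2/(\kappa\sin\omega)$. For every fixed $\omega>0$, iteration (4) with constant parameters thus needs order $\kappa$ steps per digit, while Algorithm 3.1 needs order $\kappa^{\sigma}$.
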